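\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}
\def\F{{\mathbb F}}
\def\gen#1{\langle #1\rangle}

\title{The Complexity of Modified\\ Constraint Satisfaction Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A constraint satisfaction instance on $n$ variables is changed in $k$ places, by adding constraints or by giving new values to variables that were fixed. We ask when information kept from the old instance allows the new one to be decided in time polynomial in $k$ and $\log n$. We consider all finite constraint languages over finite domains that contain equality and the unit constraints. If the language has few subpowers, one data structure of polynomial size, computable in randomized polynomial time, achieves this for all $k$. For every other language this is impossible: unconditionally, if what is read from the data structure depends only on which variables are touched; and in general, unless every query problem decidable in logarithmic space, partial match included, has an equally efficient data structure. We also prove unconditionally that $2^{O(k)}\log n$ stored solutions suffice to cover every satisfiable addition of $k$ constraints exactly when the language has a Mal'tsev polymorphism. The main tool is a description of relations with few subpowers by orbits of $p$-groups and equations of bounded degree. Deletion of arbitrary constraints is not covered.
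\end{abstract}

\section{Introduction}

An instance of a problem is seldom solved only once. A constraint turns out to be missing, or a value that was taken for granted turns out to be different, and the work has to be repeated on almost the same data. Liberatore \cite{Lib04} asked whether something kept from the first instance, a {\em hint}, makes the second one easier. His hints are solutions and arbitrary data structures of polynomial size. For satisfiability, vertex cover and planning he showed that an old solution may be useless, and that a table of answers handles a constant number of changes. Using compilability \cite{CDLS02}, he also showed that no polynomial data structure handles arbitrarily many changes, unless the polynomial hierarchy collapses.

The table for $k$ changes has $n^{\Theta(k)}$ entries, and amounts to solving every modified instance in advance. Which problems have a better hint? For a problem that is polynomial anyway, polynomial time is not enough to show that the hint is useful. The purpose of reuse is to pay for the change and not for the instance, as in the theory of incremental computation \cite{RR96}. We therefore ask for time polynomial in $k$ and $\log n$, that is, in the length of the description of the changes.

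We study this question for constraint satisfaction over a fixed finite language on a finite domain, containing equality and the unit constraints. There are two kinds of change:

\begin{description}
\item[addition:] a constraint is added, over old or new variables;
\item[new value:] a variable whose value was fixed receives a different value, as happens to the initial state in replanning.
\end{description}

The main result is that a polynomial hint achieves this time bound whenever the language has {\em few subpowers}. This class includes linear equations, coset constraints over finite groups and 2-satisfiability. The part of the hint that our algorithm reads depends only on the variables touched by the changes. For every other language no algorithm of this kind exists, even if the language is as easy as Horn satisfiability. The same boundary holds for unrestricted algorithms, provided that some query problem decidable in logarithmic space has no efficient data structure. If the hint is a list of old solutions, one of which has to work as it is after some additions, the boundary is different: logarithmically many suffice for each fixed $k$ exactly for the Mal'tsev languages.

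Languages with few subpowers were introduced and proved tractable in \cite{BIM10,IMM10}. The algorithm of \cite{IMM10} keeps a compact representation of the solutions, but spends time polynomial in $n$ on each added constraint. A polylogarithmic dependence on $n$ is easy for near-unanimity languages, whose relations are determined by projections of bounded arity \cite{BP75}, and for linear equations, by random linear sketches. We know of no earlier result of this kind even for all Mal'tsev languages. Berkholz, Mengel and Wilhelm \cite{BMW23} classify the languages that can be compiled into decomposable circuits, where a query takes time polynomial in the size of the circuit.

The proof reduces the question whether a partial assignment extends to a solution to questions about orbits of $p$-groups. The same polynomially many orbits serve all sets of assigned variables. A few random group elements then account for additions. New values act through functions of bounded degree, so their effect can be interpolated from a table for a constant number of changes. The closest structural results we know are those of \cite{KS12,BMS19}, which separate such relations into a part of bounded arity and an abelian part.

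\section{Constraint Satisfaction}

We first give the definitions. We then settle the case of stored solutions, which is simple and shows the kind of argument needed later.

\subsection{Instances and Changes}

Let $D$ be a finite set with at least two elements. Let $\Gamma$ be a finite set of relations over $D$ that contains equality and the relations $\{c\}$ for $c\in D$. Hidden constants and degrees of polynomials depend on $\Gamma$ only.

An {\em instance} has variables $1,\ldots,n$, where we assume $n\geq|D|$. It consists of a set of constraints from $\Gamma$ and a set $S$ of variables, the {\em parameters}, with values $w\in D^S$. We write $R\subseteq D^n$ for the set of assignments that satisfy the constraints. A {\em solution} is a member of $R$ that agrees with $w$. A {\em change} either adds a constraint from $\Gamma$ or gives a parameter a new value. It {\em touches} the old variables that it mentions.

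For $X\subseteq D^n$ and a set $T$ of variables, $X_T$ is the projection of $X$ on $T$, and $X_i$ is its projection on the variable $i$. An assignment $t\in D^T$ {\em extends in} $X$ if $t\in X_T$.

A {\em polymorphism} of $\Gamma$ is an operation on $D$ that preserves each relation of $\Gamma$ when applied coordinatewise. It also preserves $R$. Conversely, every nonempty relation preserved by all polymorphisms is a projection of the set of solutions of some instance \cite{Gei68}. A fixed relation of this kind can thus be used as a constraint, at the price of constantly many auxiliary variables.

An operation $m$ is {\em Mal'tsev} if $m(x,y,y)=m(y,y,x)=x$. We use the standard fact that a reflexive binary relation preserved by such an operation is an equivalence. For $d\geq2$, an operation $E$ of arity $d+1$ is a {\em $d$-edge operation} if
\[
E(y,y,x,x,\ldots,x)=E(y,x,y,x,\ldots,x)=x,
\]
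and $E$ also returns $x$ when its arguments are all $x$ except one, in a position from the fourth on. The language has {\em few subpowers} if its polymorphisms preserve only $2^{n^{O(1)}}$ relations of arity $n$. This holds if and only if it has a $d$-edge polymorphism for some $d$ \cite{BIM10}.

\subsection{Stored Solutions}

The simplest use of old solutions is to try them on the new instance. Since $k$ added constraints touch $O(k)$ variables, we want a list of solutions that exhibits every feasible assignment to that many variables.

\begin{theorem}\label{stored}
Consider instances without parameters.
\begin{enumerate}
\item If $\Gamma$ has a Mal'tsev polymorphism, then for every $k\geq1$ every instance has a set of at most $2^{O(k)}\log n$ solutions such that each assignment to $k$ variables that extends to a solution agrees with one of them.
\item Otherwise, for all $r$ and $s$ there is an instance with $O(rs^2)$ variables and $s^r$ ways of adding $2|D|^2r$ unit constraints to it, such that the resulting instances are satisfiable and no two have a common solution.
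\end{enumerate}
\end{theorem}

\proof Let $m$ be a Mal'tsev polymorphism, and suppose that $R\neq\emptyset$. Draw a solution by choosing $x_1,x_2,\ldots$ in turn, each uniformly among the values with which the prefix extends in $R$. Fix a set $K$ of $k$ variables and $t\in R_K$, and let
\[
\theta_i=\{(f|_K,g|_K)\mid f,g\in R \mbox{ agree on } 1,\ldots,i\}.
\]
This relation is reflexive on $R_K$ and preserved by $m$, so it is an equivalence. For $x\in R$, the assignments to $K$ compatible with $x_1,\ldots,x_i$ form exactly the $\theta_i$-class of $x|_K$. Indeed, if $f,g$ agree on $1,\ldots,i$ and $f|_K=x|_K$, then $m(x,f,g)$ has the prefix of $x$ and agrees with $g$ on $K$.

We bound the number of strict steps in $\theta_0\supseteq\cdots\supseteq\theta_n$ by the argument of \cite{BD06}. A {\em fork} of a relation is a triple $(j,a,b)$ such that two of its members agree before coordinate $j$ and have values $a,b$ at $j$. Let $P'\subseteq P$ be nonempty, preserved by $m$, and with the same forks. If $x\in P$ and $y\in P'$ agree before $j$, take $f,g\in P'$ witnessing $(j,y_j,x_j)$. Then $m(y,f,g)\in P'$ agrees with $x$ up to $j$ included. Hence $P'=P$. Since the $\theta_i$ have arity $2k$, there are at most $\ell=2k|D|^2$ strict steps.

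At the other steps, $t$ stays compatible with the prefix whatever value is drawn. At a strict step it does so with probability at least $1/|D|$. The solution drawn therefore agrees with $t$ with probability at least $|D|^{-\ell}$. There are at most $n^{2k}$ pairs $(K,t)$, so $\lceil|D|^\ell(2k\ln n+1)\rceil$ independent draws cover them all with positive probability.

For the second part, call a tuple of $|D|^2$ variables a {\em block}. Let ${\bf x},{\bf y}$ be two tuples of this length whose pairs of corresponding entries list $D^2$. The relation
\[
Q=\{(f({\bf x},{\bf y},{\bf y}),f({\bf y},{\bf y},{\bf x}))\mid f \mbox{ a ternary polymorphism}\}
\]
is preserved by all polymorphisms. It contains $({\bf x},{\bf y})$, $({\bf y},{\bf y})$ and $({\bf y},{\bf x})$. It does not contain $({\bf x},{\bf x})$, since $f$ would then be Mal'tsev. Take blocks $u_1,\ldots,u_s,v_1,\ldots,v_s$, and impose $Q(u_i,v_j)$ for all $i\neq j$. After adding $u_i=v_i={\bf x}$, the instance is satisfied by giving ${\bf y}$ to all other blocks. No solution serves two values of $i$. Now take $r$ disjoint copies.~\qed

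\subsection{Polynomial Data Structures}

We say that $\Gamma$ has {\em fast hints} if there are an algorithm and, for each instance, a string of length polynomial in $n$ with the following property. Given random access to the string, and any list of $k$ changes, the algorithm decides satisfiability of the modified instance in time polynomial in $k$ and $\log n$.

The algorithm is {\em local} if it works in two phases. The first is given only the set of touched variables, and extracts a string from the hint. The second is given this string and the changes, and has no further access to the hint or the instance.

\begin{theorem}\label{positive}
If $\Gamma$ has few subpowers, then it has fast hints for additions and new values, with a local algorithm. The hint can be computed in randomized polynomial time, so that with probability at least $1-1/n$ it is correct for all lists of changes.
\end{theorem}

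By adding unit constraints one at a time, the algorithm also finds the values of any $r$ variables in some new solution, in time polynomial in $k+r$ and $\log n$. Releasing $r$ parameters altogether costs a further factor $|D|^r$, since their values can be enumerated.

The converse needs one more definition. A {\em query problem} is a set of pairs $(A,z)$ of binary strings, the data and the query. It has an {\em efficient data structure} if for each $A$ and $r$ there is a string of length polynomial in $|A|+r$ from which a fixed algorithm answers every query of length $r$ in time polynomial in $r$ and $\log|A|$. Partial match and exact nearest neighbor search in the Hamming cube are decidable in logarithmic space. The conjecture that they have no such data structure is known as the curse of dimensionality \cite{BOR99}.

\begin{theorem}\label{negative}
Suppose that $\Gamma$ does not have few subpowers.
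\begin{enumerate}
\item For infinitely many $n$, a correct local algorithm must extract $\Omega(n/\log n)$ bits on some instance with $n$ variables and $O(\log n)$ changes, whatever the size of the hint.
\item If $\Gamma$ has fast hints, then every query problem decidable in logarithmic space has an efficient data structure.
\end{enumerate}
Both parts hold even if all changes are additions of unit constraints.
\end{theorem}

\subsection{Summary}

The languages fall into three classes.
\begin{enumerate}
\item With a Mal'tsev polymorphism, as for linear equations, there are fast hints, and a few stored solutions cover all satisfiable additions of a fixed size.
\item With few subpowers but no Mal'tsev polymorphism, as for 2-satisfiability, $n^{\Omega(k)}$ stored solutions are needed for large fixed $k$. Fast hints exist nevertheless.
\item Without few subpowers, as for Horn clauses of three literals, there are no fast hints with a local algorithm. There are none at all if some query problem decidable in logarithmic space has no efficient data structure.
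\end{enumerate}
The next two sections prove Theorems~\ref{positive} and~\ref{negative}.

\section{Few Subpowers}

The proof deals with three kinds of relation in turn: orbits of $p$-groups, relations with a Mal'tsev operation, and the relation $R$ itself. We establish the same two properties for each kind.

A function $f:D^S\to\F_p$, with $p$ prime, has {\em degree} at most $\Delta$ if it is a sum of functions that each depend on at most $\Delta$ variables. The degree of a product is at most the sum of the degrees. Applying a function $D\to D$ to each variable does not increase the degree. We say that a function from $D^S$ to a finite set has bounded degree if the $\F_p$-valued indicator of each of its values does. Here and below, {\em bounded} means bounded in terms of $|D|$ and $d$.

Fix $S$ and $w\in D^S$. An {\em extension query} for $X\subseteq D^n$ consists of a set $Z$ of $k$ touched variables, an assignment $v\in D^S$ that agrees with $w$ outside $Z$, and an assignment $t\in D^K$ with $K\subseteq Z\setminus S$. It asks whether $(v,t)$ extends in $X$. We say that the relations $X$ of some family {\em can be compiled} if, for all $S$ and $w$, we can compute in randomized polynomial time:

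\begin{description}
\item[equations:] a list of functions of bounded degree, over fields $\F_p$ with $p\leq|D|$, that can be evaluated in polynomial time and whose set of common zeros is $X_S$;
\item[a hint:] a string from which a local algorithm answers all extension queries in time polynomial in $k$ and $\log n$.
\end{description}

The probability that the hint is wrong on some query must be at most $n^{-C}$, where the constant $C$ may be prescribed. Polynomially many hints can then be combined by a union bound.

\subsection{Equations of Bounded Degree}

A function of bounded degree is determined by its values after a bounded number of changes. Moreover, many equations can be checked by looking at a few combinations of them.

\begin{lemma}\label{equations}
Suppose that we are given polynomially many functions of bounded degree on $D^S$, over fields $\F_p$ with $p\leq|D|$, each evaluable in polynomial time. We can compute a hint from which a local algorithm, given $Z$ and $v$, evaluates any specified one of them at $v$, or decides whether all of them vanish at $v$, in time polynomial in $k$ and $\log n$.
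\end{lemma}

\proof Let $f$ have degree at most $\Delta$. For $Y\subseteq S$ and $u\in D^Y$ let
\[
\hat f(Y,u)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}f(w[Y',u]),
\]
where $w[Y',u]$ is $w$ with its values on $Y'$ replaced by those of $u$. Inclusion and exclusion give
\[
f(v)=\sum_{Y\subseteq Z\cap S}\hat f(Y,v|_Y).
\]
If $|Y|>\Delta$ then $\hat f(Y,u)=0$, because each summand of $f$ ignores some variable of $Y$. We store the remaining values of $\hat f$. The first phase copies those with $Y\subseteq Z$, of which there are $O((k+1)^\Delta)$.

For the second task, draw for each prime $p$ a sequence of independent, uniformly random linear combinations of the functions over $\F_p$, and store their tables. A query with $|Z|=k$ evaluates the first $\lceil C(k+1)\log_2n\rceil$ of each sequence, so we store enough for $k=n$. If some function is nonzero at $v$, all these combinations vanish with probability at most $n^{-C(k+1)}$. There are at most $n^{2k}$ pairs $(Z,v)$ with $|Z|=k$. For $C\geq3$ the probability of any error is thus at most $2n^{-C}$.~\qed

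\subsection{Orbits of $p$-Groups}

Tuples of $n$ permutations of $D$ act coordinatewise on $D^n$, and on partial assignments. A {\em $p$-orbit} is a set $U=Gh$, where $h\in D^n$ and $G$ is a $p$-group of such tuples, with $p\leq|D|$. It is given by $h$ and generators of $G$.

We view $G$ as a permutation group on $n|D|$ points. For permutation groups given by generators, one can in polynomial time compute pointwise stabilizers, draw uniformly random elements, and decide whether some element maps one given tuple of points to another \cite{FHL80}.

\begin{lemma}\label{orbits}
The $p$-orbits can be compiled.
\end{lemma}

\proof We construct a function $\sigma:D^S\to G$ whose components $\sigma(v)_i$ have bounded degree, and such that
\begin{equation}\label{section}
v\in U_S \quad\mbox{if and only if}\quad (\sigma(v)h)|_S=v.
\end{equation}

Let $G_i$ be the group of $i$-th components of $G$, and $H_i$ the stabilizer of $h_i$ in it. Since $G_i$ is a $p$-group and $H_i$ has index at most $L=|D|$, there is a chain
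\[
G_i=H_i^0\geq H_i^1\geq\cdots\geq H_i^L=H_i
\]
in which each $H_i^{\ell+1}$ is the kernel of a homomorphism $\chi_i^\ell:H_i^\ell\to\F_p$, possibly trivial. The kernel contains $H_i$, so $\chi_i^\ell(\tau)$ depends only on $\tau(h_i)$. Write it as $\lambda_i^\ell(\tau(h_i))$, and let $\lambda_i^\ell$ be zero on the other elements of $D$. For $v\in D^S$ put $\lambda^\ell(v)=(\lambda_i^\ell(v_i))_{i\in S}$.

Let $G^\ell$ consist of the $\tau\in G$ with $\tau_i\in H_i^\ell$ for all $i\in S$. The maps $\chi_i^\ell$ with $i\in S$ form a homomorphism $\chi^\ell:G^\ell\to\F_p^S$ with kernel $G^{\ell+1}$. Choose $g_1,\ldots,g_r\in G^\ell$ whose images are a basis of the image of $\chi^\ell$. Choose linear forms $\mu_1,\ldots,\mu_r$ on $\F_p^S$ that give the coordinates in this basis of each vector in the image. Define
\[
\rho^\ell(v)=g_1^{\mu_1(\lambda^\ell(v))}\cdots g_r^{\mu_r(\lambda^\ell(v))},
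\]
with exponents in $\{0,\ldots,p-1\}$. Finally, let
\[
v^0=v,\qquad v^{\ell+1}=\rho^\ell(v^\ell)^{-1}v^\ell,\qquad
\sigma(v)=\rho^0(v^0)\cdots\rho^{L-1}(v^{L-1}).
\]
All this is computable in polynomial time, as $G^\ell$ is a pointwise stabilizer for the action of $G$ on the cosets of the groups $H_i^\ell$.

Suppose that $v^\ell=(\tau h)|_S$ with $\tau\in G^\ell$. Then $\chi^\ell(\tau)=\lambda^\ell(v^\ell)=\chi^\ell(\rho^\ell(v^\ell))$, so $v^{\ell+1}=(\tau'h)|_S$ with $\tau'=\rho^\ell(v^\ell)^{-1}\tau\in G^{\ell+1}$. Hence $v\in U_S$ implies $v^L=h|_S$, which is the right side of (\ref{section}). The converse holds because $\sigma(v)\in G$.

We bound the degree by induction on $\ell$, using the known behavior of products in $p$-groups \cite{BST90}. Suppose that the coordinates of $v^\ell$ have bounded degree. Each exponent in $\rho^\ell(v^\ell)$ is a linear combination of functions of single coordinates of $v^\ell$, so it has bounded degree. So does any function of one exponent, being a polynomial of degree less than $p$ in it. Let $\gamma_1,\ldots,\gamma_r$ be the $i$-th components of the factors, and expand
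\[
\gamma_1\cdots\gamma_r=(1+(\gamma_1-1))\cdots(1+(\gamma_r-1))
\]
in the group algebra $\F_p[G_i]$. Its augmentation ideal is nilpotent and has dimension $|G_i|-1$. Therefore every term with at least $|G_i|$ factors of the form $\gamma_j-1$ is zero. The coefficient of an element $\gamma\in G_i$ is thus a sum of functions that each depend on fewer than $|D|!$ exponents. This coefficient is the indicator of $\rho^\ell(v^\ell)_i=\gamma$. It follows that $\rho^\ell(v^\ell)_i$ and $v_i^{\ell+1}$ have bounded degree. As $L$ is bounded, so does $\sigma(v)_i$.

The equations are now the indicators of $\sigma(v)_i(h_i)\neq v_i$, for $i\in S$.

To answer an extension query, check these equations and compute $\sigma(v)_i$ for $i\in K$ by Lemma~\ref{equations}. Let $W=G^L$, the stabilizer of $h|_S$. If $v\in U_S$, the members of $U$ that agree with $v$ form the set $\sigma(v)Wh$. It remains to decide whether some element of $W$ maps $h|_K$ to $\sigma(v)^{-1}t$. This is a permutation group problem on $k|D|$ points, once we have generators for the projection $W_Z$ of $W$ on $Z$.

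For this purpose we store a sequence of independent, uniformly random elements of $W$. Put $b=\lceil\log_2|D|!\rceil$. Then $|W_Z|\leq2^{bk}$, so each subgroup of $W_Z$ is generated by $bk$ elements, and there are at most $2^{(bk)^2}$ subgroups. A proper subgroup contains a random element with probability at most $1/2$. Hence the projections of the first $(bk)^2+\lceil C(k+1)\log_2n\rceil$ elements fail to generate $W_Z$ with probability at most $n^{-C(k+1)}$. The sum over all $Z$ is at most $2n^{-C}$ for $C\geq2$. The first phase copies the components in $Z$ of these elements.~\qed

\subsection{Tests}

We now need a way to pass from simple relations to more complex ones. Call a nonempty relation $X\subseteq D^n$ {\em solvable} if it comes with a polynomial-time procedure that extends any partial assignment to a member of $X$, or reports that none exists.

A {\em test} for $X$ at $(j,c)$, where $c\in X_j$, is a pair $(\psi,Y)$. Here $\psi$ is a tuple of $n$ functions $D\to D$ and $Y\subseteq D^n$, and we require that $\psi(x)\in Y$ for all $x\in X$ with $x_j=c$. An assignment $t\in D^T$ with $t_j=c$ {\em passes} the test if $\psi(t)$ extends in $Y$. If $t$ extends in $X$ then it passes. If $t$ passes, so do its restrictions to sets containing $j$.

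An assignment is {\em $d$-consistent} if its restrictions to fewer than $d$ variables extend in $X$. A family of tests is {\em $d$-complete} if an assignment $t\in D^T$ extends in $X$ whenever, for some $j\in T$:
\begin{enumerate}
\itemsep=0pt
\item $t$ is $d$-consistent;
\item the restriction of $t$ to $T\setminus\{j\}$ extends in $X$;
\item $t$ passes all tests of the family at $(j,t_j)$.
\end{enumerate}
The tests do not depend on $T$. This is what makes them usable in a hint.

\begin{lemma}\label{transfer}
Let $X$ be solvable, with a $d$-complete family of tests that is computable in polynomial time and has boundedly many tests at each $(j,c)$. If the relations $Y$ of these tests can be compiled, so can $X$.
\end{lemma}

\proof By adding the variables of $S$ one at a time, we see that $v\in X_S$ if and only if $v$ is $d$-consistent and passes the tests at $(j,v_j)$ for all $j\in S$. The first condition is expressed by the indicators of $v|_J\notin X_J$ for $J\subseteq S$ with $|J|<d$, taken over $\F_2$. The second is expressed by the functions $[v_j=c]\cdot f(\psi(v))$, where $(\psi,Y)$ is a test at $(j,c)$ and $f$ is one of the equations of $Y_S$. These are the equations of $X_S$.

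By adding the variables of $K$ one at a time, we see that $(v,t)$ extends in $X$ if and only if $v\in X_S$, the assignment $(v,t)$ is $d$-consistent, and it passes the tests at $(j,t_j)$ for $j\in K$. Lemma~\ref{equations} checks the first condition.

For the second, consider a set $J$ of fewer than $d$ variables outside $S$, and $u\in D^J$. That $(v,u)$ is $d$-consistent is a system of equations in $v$ of degree less than $d$. We store the hint of Lemma~\ref{equations} for each of the polynomially many pairs $(J,u)$, and consult those with $J\subseteq K$ and $u=t|_J$.

The third condition consists of $O(k)$ extension queries for relations $Y$. We compile each $Y$ for the parameter values $\psi(w)$, with which $\psi(v)$ agrees outside $Z$.

The algorithm is local. Its first phase runs the first phases of the hint for $X_S$, of the hints for all $(J,u)$ with $J\subseteq Z$, and of the hints for all tests at variables of $Z$. It also copies the components in $Z$ of the functions $\psi$ of these tests.~\qed

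Our tests come from shrinking a relation as far as possible while keeping two values of one variable. This is the basic move of tame congruence theory \cite{HM88}.

Let $X$ be closed under a ternary operation that acts coordinatewise, by a known table on each $X_i$. The tables may differ from one coordinate to another. A {\em map of $X$} is a function $X\to X$ defined by an expression in this operation, one variable, and constants from $X$; algebraists call it a unary polynomial. A map $\varphi$ acts coordinatewise, by components $\varphi_i:X_i\to X_i$, which we extend to $D$ arbitrarily when we use them in a test. Maps are closed under composition. With $\omega=|D|!$, the power $\varphi^\omega$ is always idempotent.

\begin{lemma}\label{retract}
Let $X$ be as above and solvable, and let $a,b\in X_j$. We can compute in polynomial time the components of an idempotent map $e$ such that $e_j$ fixes $a$ and $b$, and every map $\varphi$ for which $\varphi_j$ fixes $a$ and $b$ is injective on $U=e(X)$. The relation $U$ is solvable.
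\end{lemma}

\proof Start with the identity. Suppose that some map $\varphi$ fixes $a$ and $b$ at $j$, and that some $\varphi_i$ is not injective on $e_i(X_i)$. Replace $e$ by $(e\varphi e)^\omega$. This map is idempotent and fixes $a$ and $b$ at $j$. Its image is smaller at $i$, and no larger elsewhere. After at most $n|D|$ rounds, $e$ is as required.

To search for $\varphi$, fix $i$. The possible pairs $(\varphi_i,\varphi_j)$ are obtained by closing the identity and the constants in $X_{\{i,j\}}$ under the operation. This is a computation of bounded size, and gives an expression of bounded size for each pair. Its constants can be extended to members of $X$.

Finally, a partial assignment extends in $U$ if and only if it extends in $X$ and is fixed by $e$. Applying $e$ to an extension in $X$ gives one in $U$.~\qed

\subsection{Mal'tsev Relations}

A {\em Mal'tsev relation} is a solvable relation $M$ with a coordinatewise operation $m$, as above, that is Mal'tsev on $M$. We use the following consequence of the classification of E-minimal algebras \cite[Theorems 4.32 and 13.9]{HM88}.

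\begin{quote}
If a finite algebra with at least two elements has a Mal'tsev operation, and each of its idempotent unary polynomials is constant or the identity, then its cardinality is a power of a prime.
\end{quote}

\begin{lemma}\label{maltsev}
A Mal'tsev relation has a $2$-complete family of tests whose relations are $p$-orbits. The family is computable in polynomial time and has boundedly many tests at each $(j,c)$.
\end{lemma}

\proof Fix $j$. For $a,b\in M_j$ let
\[
\gen{a,b}=\{(\varphi_j(a),\varphi_j(b))\mid\varphi \mbox{ a map of } M\}.
\]
This relation is reflexive and preserved by $m_j$, so it is a congruence of $(M_j,m_j)$. For $a\neq b$, let $\alpha$ be the transitive closure of the union of all $\gen{a',b'}$ properly contained in $\gen{a,b}$. It is a congruence as well. Call $(a,b)$ {\em irreducible} if $(a,b)\notin\alpha$.

Let $(a,b)$ be irreducible, and take $e$ and $U$ from Lemma~\ref{retract}. We show that $U$ is a $p$-orbit.

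First, if a map $\varphi$ is not injective on $U$, then $(\varphi_j(a),\varphi_j(b))\in\alpha$. Otherwise this pair would generate all of $\gen{a,b}$. There would then be a map $\varphi'$ such that $\varphi'\varphi$ fixes $a$ and $b$ at $j$, and $\varphi'\varphi$ would be injective on $U$.

The operation $e\circ m$ is Mal'tsev on $U$, and $|U|\geq2$. Let $\varepsilon$ be an idempotent unary polynomial of this algebra, other than the identity. It is the restriction of a map of $M$ and is not injective on $U$, so $(\varepsilon_j(a),\varepsilon_j(b))\in\alpha$. Choose $h\in U$ with $h_j=a$, and put
\[
\varphi(x)=m(x,\varepsilon(x),\varepsilon(h)).
\]
Then $\varphi_j(a)=a$, while $\varphi_j(b)$ is $\alpha$-equivalent to $m_j(b,\varepsilon_j(a),\varepsilon_j(a))=b$. Thus $(\varphi_j(a),\varphi_j(b))\notin\alpha$, and $\varphi$ is injective on $U$. But $\varphi$ takes the value $\varepsilon(h)$ on all of $\varepsilon(U)$. Hence $\varepsilon$ is constant. By the quoted result, $|U|$ is a power of a prime $p$.

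For $g\in U$ different from $h$, the polynomial $\nu_g(x)=e(m(h,x,g))$ exchanges $h$ and $g$. The idempotent $\nu_g^\omega$ fixes both, so it is the identity on $U$. Therefore $\nu_g$ permutes $U$, and its components permute the sets $U_i$. We let them fix the other elements of $D$.

For each $i$ and each $c\neq h_i$, choose if possible one $g\in U$ that agrees with $h$ before $i$ and has $g_i=c$. If $x\in U$ first differs from $h$ at $i$, and $x_i=c$, then $\nu_g(x)$ agrees with $h$ up to $i$ included. The chosen $\nu_g$ thus generate a group that is transitive on $U$. The stabilizer of $h$ has index a power of $p$, so a Sylow $p$-subgroup is transitive too. One can be found in polynomial time \cite{Kan85}. Hence $U$ is a $p$-orbit.

The tests at $(j,c)$ are as follows. For each $c'\in M_j$ and each irreducible $(a,b)\in\gen{c,c'}$, choose a map $\varphi$ with $\varphi_j(c)=a$ and $\varphi_j(c')=b$. It is found by a bounded search, as in Lemma~\ref{retract}. Take the test $(e\varphi,U)$, with $e$ and $U$ as above.

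To prove completeness, let $t\in D^T$ be $2$-consistent and pass the tests at $(j,c)$, where $c=t_j$. Let $r\in M$ agree with $t$ on $T\setminus\{j\}$, and put $c'=r_j$. The relation
\[
\Phi=\{(f_j,g_j)\mid f,g\in M \mbox{ agree on } T\setminus\{j\}\}
\]
is reflexive and preserved by $m_j$, hence an equivalence. It contains every irreducible $(a,b)\in\gen{c,c'}$: take for $f$ an extension of $e\varphi(t)$ in $U$, and let $g=e\varphi(r)$. Every other pair of distinct elements in $\gen{c,c'}$ is connected by a chain of pairs that generate smaller congruences than it does. By induction on the size of the generated congruence, $\gen{c,c'}\subseteq\Phi$. In particular, some $f,g$ witness $(c,c')\in\Phi$. Then $m(r,g,f)$ extends $t$.~\qed

\subsection{Edge Polymorphisms}

Let $E$ be a $d$-edge operation on $D$. By \cite[Lemma 2.13]{BIM10}, composing $E$ with itself and with projections gives a binary operation $\delta$, a ternary operation $q$ and a $d$-ary operation $s$ such that
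\begin{gather*}
q(x,y,y)=x,\qquad q(x,x,y)=\delta(x,y),\qquad \delta(x,\delta(x,y))=\delta(x,y),\\
s(y,x,\ldots,x)=\delta(x,y),\qquad s(x,y,x,\ldots,x)=\cdots=s(x,\ldots,x,y)=x.
\end{gather*}

\begin{lemma}\label{edge}
A solvable relation $R$ preserved by $E$ has a $d$-complete family of tests whose relations are Mal'tsev relations. The family is computable in polynomial time and has at most $|D|$ tests at each $(j,c)$.
\end{lemma}

\proof We consider maps of $R$ with respect to $q$. Let $c,a\in R_j$, and put $b=\delta(c,a)$, so that $\delta(c,b)=b$. Apply Lemma~\ref{retract} to $c$ and $b$, obtaining $e$ and $U$. Let
\[
M=\{x\in U\mid x_j=c\}.
\]
This relation is solvable. For $x\in M$, the map $\pi_x(z)=e(q(x,x,z))$ fixes $c$ and $b$ at $j$. It therefore permutes $U$, and $\pi_x^\omega$ is the identity on $U$. Define
\[
m(x,y,z)=\pi_x^{\omega-1}(e(q(x,y,z))).
\]
This operation acts coordinatewise and preserves $M$. Since $\pi_x(x)=x$, we have $m(x,y,y)=x$. Also $m(x,x,z)=\pi_x^\omega(z)=z$. Hence $M$ is a Mal'tsev relation. Choose $h\in M$ and let $\psi=\pi_h$. Then $\psi_j(c)=c$ and $\psi_j(a)=b$, and $(\psi,M)$ is a test at $(j,c)$. We take one such test for each $a$.

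Let $t\in D^T$ be $d$-consistent and pass the tests at $(j,c)$, where $c=t_j$. Let $r\in R$ agree with $t$ on $T\setminus\{j\}$, and consider the test for $a=r_j$. Let $f\in M$ extend $\psi(t)$, and let $g=\psi(r)$. Then $f$ and $g$ are members of $R$ that agree on $T\setminus\{j\}$, with $f_j=c$ and $g_j=b$.

The rest is the generation argument of \cite{BIM10}. We show by induction on $|J|$, for $J\subseteq T\setminus\{j\}$, that some member of $R$ agrees with $t$ on $J\cup\{j\}$. For $|J|\leq d-2$ this is consistency. Otherwise take distinct $i_1,\ldots,i_{d-1}\in J$. By induction there are $r^1,\ldots,r^{d-1}\in R$ such that $r^l$ agrees with $t$ on $J\cup\{j\}$, except possibly at $i_l$. Put
\[
A=q(r^1,f,g),\qquad B=s(r,r^1,\ldots,r^{d-1}).
\]
On $J$, the tuple $A$ agrees with $r^1$ and $B$ agrees with $t$. At $j$ we have $A_j=\delta(c,b)=b$ and $B_j=\delta(c,a)=b$. Consider $E(A,B,r^1,\ldots,r^{d-1})\in R$. At $j$, only the first two arguments can differ from $t$, and they are equal. At $i_1$ the same holds for the first and third. At $i_l$ with $l\geq2$, only argument $l+2$ can differ. Elsewhere in $J$ none does. By the edge identities, this tuple agrees with $t$ on $J\cup\{j\}$.~\qed

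We can now put the pieces together. We use the algorithm of \cite{IMM10} in the following form. A {\em representation} of a relation $P$ preserved by $E$ is a subset of $P$ with the same projections on fewer than $d$ coordinates, and the same forks $(j,a,b)$ among those with $\delta(a,b)=b$. Given a representation of $P$ and a list of constraints preserved by $E$, one can decide in polynomial time whether some member of $P$ satisfies them. In particular, satisfiability over $\Gamma$ is polynomial.

\medskip
\noindent{\sl Proof of Theorem~\ref{positive}.\ \ }
If $R$ is empty, the hint says so. Otherwise $R$ is solvable, since $\Gamma$ contains the unit constraints. Mal'tsev relations can be compiled by Lemmas~\ref{orbits}, \ref{transfer} and~\ref{maltsev}. Hence $R$ can be compiled, by Lemmas~\ref{transfer} and~\ref{edge}. We keep the resulting hint.

Given $k$ changes, let $Z$ be the set of the $O(k)$ touched variables, and let $v$ give the new values of the parameters. Let $P$ be the set of assignments to the variables of the added constraints that agree, on the old variables, with some $x\in R$ such that $x|_S=v$. This relation has arity $O(k)$ and is preserved by $E$. Whether a partial assignment extends in $P$ is decided by comparing it with $v$ and making one extension query with touched set $Z$. An extension is then found by fixing one variable at a time.

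If $P$ is empty we reject. Otherwise we build a representation of $P$. The projections on fewer than $d$ coordinates are covered directly. For a triple $(j,a,b)$ with $\delta(a,b)=b$, find any $x\in P$ with $x_j=a$. If there is none, the triple is not a fork. If $f,g$ witness the fork, then $q(x,f,g)$ extends $(x_1,\ldots,x_{j-1},b)$. It therefore suffices to look for an extension of this prefix, and to keep it together with $x$.

All this takes a number of extension queries polynomial in $k$, all with the same set $Z$. It remains to run the algorithm of \cite{IMM10} on the representation and the added constraints.~\qed

Solvability was needed only for the running time. Taking $S$ to be the set of all variables, the equations give a statement that does not mention changes.

\begin{corollary}
For every finite $D$ and every $d$ there is a $\Delta$ such that each relation over $D$ preserved by a $d$-edge operation is the set of common zeros of functions of degree at most $\Delta$, over fields $\F_p$ with $p\leq|D|$.
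\end{corollary}

\section{Many Subpowers}

In the remaining languages one unit constraint can operate arbitrarily many switches at once. Following the approach of \cite{BCV13,CV19} to other problems, we obtain the switch from the failure of congruence modularity. Two known results are needed. Both concern the variety generated by the algebra of polymorphisms of $\Gamma$.

\begin{enumerate}
\item Since $\Gamma$ is finite, if this variety is congruence modular then $\Gamma$ has few subpowers \cite{Bar18}.
\item In its free algebra on generators $a,b,c,d$, let $\alpha$ be the congruence generated by $(a,d)$ and $(b,c)$, let $\beta$ be generated by $(a,b)$ and $(c,d)$, and let $\gamma$ be generated by $(b,c)$. The variety is congruence modular if and only if $(a,d)\in\gamma\vee(\alpha\wedge\beta)$ \cite{Day69}.
\end{enumerate}

With ${\bf x}$ and ${\bf y}$ as in the proof of Theorem~\ref{stored}, let $\Sigma$ be the set of triples
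\[
\bigl(f({\bf x},{\bf x},{\bf y},{\bf y},{\bf y},{\bf y}),\;
f({\bf x},{\bf y},{\bf x},{\bf y},{\bf x},{\bf y}),\;
f({\bf x},{\bf y},{\bf x},{\bf y},{\bf y},{\bf x})\bigr),
\]
where $f$ ranges over the polymorphisms of arity six. This relation on three blocks is preserved by all polymorphisms. Taking projections for $f$, we see that it contains $({\bf x},{\bf x},{\bf x})$, $({\bf x},{\bf y},{\bf y})$, and $({\bf y},u,v)$ for all $u,v\in\{{\bf x},{\bf y}\}$. The first block is the control: the switch is closed when it is ${\bf x}$, and open when it is ${\bf y}$. Let $\sim$ be the equivalence generated by the pairs $(u,v)$ with $({\bf x},u,v)\in\Sigma$.

\begin{lemma}\label{switch}
If $\Gamma$ does not have few subpowers, then ${\bf x}\not\sim{\bf y}$.
\end{lemma}

\proof The computation is a case of the modularity test of \cite{DKS12}. Let $f$ witness $({\bf x},u,v)\in\Sigma$. Then $f(x,x,y,y,y,y)=x$ is an identity, and $u,v$ are the tables of two binary polymorphisms. In the free algebra consider the four elements
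\begin{gather*}
u(a,d)=f(a,d,a,d,a,d),\qquad f(a,d,b,c,b,c),\\
f(a,d,b,c,c,b),\qquad f(a,d,a,d,d,a)=v(a,d).
\end{gather*}
By the identity, all four are $\alpha$-equivalent to $a$. The first two are $\beta$-equivalent, and so are the last two. The middle two are $\gamma$-equivalent. Hence $(u(a,d),v(a,d))\in\gamma\vee(\alpha\wedge\beta)$.

The tuples ${\bf x}$ and ${\bf y}$ are the tables of the two projections. If ${\bf x}\sim{\bf y}$, it follows that $(a,d)\in\gamma\vee(\alpha\wedge\beta)$. The two quoted results then give few subpowers.~\qed

\noindent{\sl Proof of Theorem~\ref{negative}.\ \ }
A {\em switching network} is an undirected multigraph with two distinct terminals, whose edges are labeled by literals over $r$ Boolean variables. It accepts $z\in\{0,1\}^r$ if the edges whose literals are true connect the terminals.

Given a network, we build an instance with one block for each of the $2r$ literals and one for each vertex. The blocks of the literals are numbered first. The two terminals are constrained to be ${\bf x}$ and ${\bf y}$. For each edge we impose $\Sigma$ on the blocks of its literal and its two endpoints. The number of variables is linear in $r$ plus the size of the network. The instance is satisfiable, since all switches can be open.

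For an input $z$, add $2r|D|^2$ unit constraints that give ${\bf x}$ to the true literals and ${\bf y}$ to the false ones. If the network accepts $z$, a solution would imply ${\bf x}\sim{\bf y}$, so by Lemma~\ref{switch} there is none. If it rejects, we get a solution by giving ${\bf x}$ to the vertices reachable from the first terminal along true edges, and ${\bf y}$ to the others. Thus the modified instance is unsatisfiable exactly when the network accepts.

For the first part, every Boolean function of $r$ variables has a network with at most $r2^r$ edges, consisting of one path for each accepted input. Pad the resulting instances to the same number $n=\Theta(r2^r)$ of variables. All inputs $z$ touch the same variables, so the string extracted by a local algorithm determines the function. There are $2^{2^r}$ functions. For one of them the string has at least $2^r=\Omega(n/\log n)$ bits, while the number of changes is $O(r)=O(\log n)$.

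For the second part, take a query problem decidable in logarithmic space. For fixed data $A$ and query length $r$, the answer is computed from the query by a deterministic acyclic branching program of size polynomial in $|A|+r$. Ignore the directions of its edges, and take the start node and the accepting sink as terminals. On each input the true edges form a forest with one sink in each component, so this switching network computes the same function. A fast hint for the corresponding instance is an efficient data structure for $A$.~\qed

\section{Conclusions}

For additions and new values, a hint of polynomial size makes the cost of a modified instance polynomial in the description of the change whenever the language has few subpowers. No other language has this property if the algorithm is local, or if the curse of dimensionality holds. In particular, being easy to solve is not enough for being easy to solve again. In the positive case the hint is not an artifact of unlimited preprocessing, since it can be produced in randomized polynomial time along with the first solution. Some limits of these results should be kept in mind.

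\begin{enumerate}
\item We have not treated the deletion of arbitrary constraints, and releasing parameters costs a factor exponential in their number. The lower bounds still apply when deletions are allowed. We do not know whether the upper bound extends to all languages with few subpowers.

\item For algorithms that are not local, the lower bound is conditional. Proving it outright for Horn clauses would give a superpolylogarithmic lower bound on static data structures for a polynomial-time problem.

\item The exponents in Theorem~\ref{positive} grow quickly with $|D|$, through the degree bound in Lemma~\ref{orbits}. Randomness is used only to choose the linear combinations and the group elements. We do not know how to choose the latter deterministically in polynomial time.
\end{enumerate}

\end{document}
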